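# Heavy-tailed combination of dependent $p$-values without normality: sharp small-level robustness for symmetric and nearly balanced two-sample data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cauchy and harmonic mean tests are often applied to $p$-values from a normal approximation, in dimensions where the scores need not be close to jointly normal. We study two null models that impose no moment conditions. The first consists of self-normalized sums of $N$ independent symmetric vectors. The second consists of standardized two-sample statistics of $N$ exchangeable vectors, with group sizes differing by at most $\sqrt N$. In both, multiplying the usual cutoff for $n$ $p$-values by $1+\log n/\log(1/\alpha)$ gives worst-case size $\{1+o(1)\}\alpha$ as $\alpha\to0$. The worst case is over all sample sizes, weights, distributions and dependence among coordinates, and the error is uniform in $n$. Equicorrelated normal data are asymptotically least favorable. For transformations asymptotically proportional to $p^{-1}\{\log(1/p)\}^{-b}$ with $b>1$, no correction for $n$ is needed. The proof uses isoperimetry on the discrete cube in place of a Gaussian approximation of the scores.

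## 1. Introduction

Many global tests combine $p$-values through $T=\sum_{i=1}^n w_i g(p_i)$, with nonnegative weights summing to one. When the dependence is unknown, the usual choices are the harmonic mean test, $g(p)=1/p$ (Wilson, 2019), and the Cauchy test, $g(p)=\cot(\pi p)$ (Liu and Xie, 2020). Fang, Chang, Park and Tseng (2021) explained their robustness through regular variation. For fixed $n$ and fixed pairwise normal scores, tail index one is the only index for which the first-order tail of $T$ is unaffected by correlation, perfect correlation included.

Fang et al. also described the guarantee that a user would want: size at most $c\alpha$, with a moderate $c$ that depends on neither $n$ nor the correlations. Under completely arbitrary dependence, the harmonic mean needs a factor of about $\log n$ (Vovk and Wang, 2020). Their simulations showed much less inflation. Those simulations used normal scores, however, whereas scores in association studies are computed from finite and often discrete samples. Liu and Xie (2020) stressed that joint normality is unrealistic when $n$ is comparable to the sample size or larger.

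Later work follows three directions. The first replaces normality by conditions on joint tails (Long et al., 2023; Gui, Jiang and Wang, 2025; Chakraborty et al., 2025). The second keeps joint normality and lets $n$ grow: Ota (2026) analyzes the Cauchy test under equicorrelation, and Wei (2026) bounds the size of the two-sided Simes test by $e\alpha$ for every correlation matrix. The third allows approximate $p$-values. Yang and Xue (2026) obtain tail approximations when the marginal relative errors vanish and simultaneous extremes are negligible.

We ask what the sampling design alone can guarantee. For symmetric data and for nearly balanced two-sample data, we determine the worst-case cutoff of the Cauchy and harmonic mean tests to first order as $\alpha\to0$. It is governed by
$$R=R(\alpha,n)=1+\frac{\log n}{\log(1/\alpha)}.$$
No condition links $n$, $N$ and $\alpha$. Heavy tails, discreteness and tail dependence in the observations do not increase the leading constant. We also find which logarithmic modifications of $1/p$ remove the dependence on $n$.

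Section 2 introduces the models and transformations. Section 3 gives a tail inequality and its consequences for size. Section 4 discusses limitations, and the Appendix contains the proofs of the theorems.

## 2. Connection between score statistics and random signs

### 2.1 Two sampling models

Let $V_1,\dots,V_N\in\mathbb R^n$ be the observations. We assume one of the following under the null hypothesis, with the convention $0/0=0$.

**(S1)** The vectors $V_k$ are independent, each $V_k$ has the same law as $-V_k$, and
$$X_i=\sum_k V_{ki}\Big/\Big(\sum_k V_{ki}^2\Big)^{1/2}.$$

**(S2)** The vectors $V_k$ are exchangeable and $N\ge2$. They carry fixed labels $\pm1$, whose sum $m$ satisfies $|m|\le\sqrt N$. The score $X_i$ is $\sqrt{N-1}$ times the sample correlation between the labels and $(V_{ki})_{k\le N}$.

Condition (S1) covers paired differences, sign statistics and McNemar statistics. With genotype data, the score in (S2) is the Cochran–Armitage trend statistic, standardized by its permutation variance. Allele frequencies and linkage disequilibrium are unrestricted.

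We use the nominal $p$-values $p_i=2\bar\Phi(|X_i|)$. Here $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ are the standard normal density, distribution function and tail. The following reduction is classical; see Efron (1969) for (S1).

**Proposition 1.** *The law of $(X_i)_{i\le n}$ is a mixture of laws of $(\langle u_i,\varepsilon\rangle)_{i\le n}$ with deterministic $u_i\in\mathbb R^N$, $\|u_i\|_2\le1$. Under (S1), $\varepsilon$ is uniform on $\Omega=\{-1,1\}^N$. Under (S2), it is uniform on $\Omega_m=\{\varepsilon\in\Omega:\sum_k\varepsilon_k=m\}$, and $\sum_k u_{ik}=0$ for each $i$.*

*Proof.* Under (S1), multiply the observations by independent signs and condition on the observations. Under (S2), permute the labels at random and condition in the same way. Then $u_i$ is proportional to the centered $i$th column. If that column is nonzero, $\|u_i\|_2^2=(N-1)/(N-m^2/N)\le1$. ∎

These vectors can be far from Gaussian. For example, let $u_i$ range over $N^{-1/2}\Omega$. Then $\max_iX_i=\sqrt N$ always, while the maximum of the Gaussian vector with the same covariance is close to $\sqrt{2N/\pi}$.

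### 2.2 Transformations of index one

**(C1)** The function $g$ is continuous and nonincreasing on $(0,1)$, and for some $c_g>0$ and $b\in\mathbb R$,
$$g(p)\sim c_g\,p^{-1}\{\log(1/p)\}^{-b}\qquad(p\to0).$$

We define $g(1)$ as a limit, possibly $-\infty$, and omit terms of weight zero from $T$.

The harmonic mean, Cauchy and truncated Cauchy transformations have $b=0$. So does the inverse gamma transformation with shape one. The log-gamma transformation with rate one and shape $k$ has $b=1-k$. An example with $b=2$ is
$$g(p)=\frac1{p\{2+\log(1/p)\}^2}.\tag{1}$$
Functions of this last kind also serve as calibrators from $p$-values to $e$-values (Vovk and Wang, 2021).

## 3. Asymptotic properties without normality

### 3.1 A tail inequality for mixtures of exponentials

Call $\rho:(0,\infty)\to[0,1]$ an *$M$-profile* if every set $\{\rho>r\}$ is an interval and $\int_0^\infty\rho(\lambda)\,d\lambda/\lambda\le M$. Put
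$$H_\rho(x)=\int_0^\infty e^{\lambda x-\lambda^2/2}\rho(\lambda)\,\frac{d\lambda}{\lambda}.$$
Such mixtures go back to Robbins and Siegmund (1970). Markov's inequality gives them a tail of order $1/t$. The next theorem gains a logarithm, and the gain survives arbitrary averaging.

**Theorem 1.** *Under (S1) or (S2), for every $M$-profile $\rho$,*
$$P\Big\{\sum_i w_iH_\rho(X_i)>t\Big\}\le\frac{1+o(1)}{2t\log t}\qquad(t\to\infty),$$
*where the $o(1)$ term depends only on $t$ and $M$.*

**Remark.** The closest analytic results concern the noise semigroup on the cube. Talagrand (1989) obtained a tail of order $\log\log t/(t\log t)$ for a time average of that semigroup, and conjectured the order $1/(t\sqrt{\log t})$ at a fixed time. Eldan and Lee (2018) and Lehec (2016) established the Gaussian version, and Lu, Guo and Fang (2026) the version on the cube. Our mixtures are not time averages of the semigroup, and our application needs the exact leading constant. For a single weighted sum of signs, an asymptotically Gaussian tail bound is due to Pinelis (2012).

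### 3.2 Worst-case size and robustness to dependence

Let $\mathcal S_n(t)$ be the supremum of $P(T>t)$ over all sample sizes, weights and data laws in the model. Every statement below holds for (S1) and (S2) separately. With $x_+=\max(x,0)$, define
$$t_*(\alpha,n)=R(\alpha,n)^{(1-b)_+}\,g(\alpha).$$

**Theorem 2.** *If $g$ satisfies (C1) with $b\ne1$, then*
$$\limsup_{\alpha\to0}\ \sup_{n\ge1}\ \frac{\mathcal S_n\{t_*(\alpha,n)\}}{\alpha}\le1 .$$

This is the main result. The next theorem shows that it cannot be improved to first order.

**Theorem 3.** *Suppose in addition that $g$ is bounded below or is the Cauchy transformation. Then*
$$\liminf_{\alpha\to0}\ \inf_{n\ge1}\ \frac{\mathcal S_n\{t_*(\alpha,n)\}}{\alpha}\ge1 .$$
*Equal weights and equicorrelated normal observations suffice for this bound.*

**Corollary 1.** *Let $g$ be as in Theorem 3, with $b<1$. Let $\alpha\to0$, $n=n(\alpha)$ and $t_\alpha\sim g(\alpha)$. If $\log\log(3n)=o\{\log(1/\alpha)\}$, then*
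$$\mathcal S_n(t_\alpha)\sim\alpha\Big\{1+\frac{\log n}{\log(1/\alpha)}\Big\}^{1-b}.$$
*For arbitrary $n(\alpha)$, we have $\mathcal S_n(t_\alpha)/\alpha\to1$ if and only if $\log n=o\{\log(1/\alpha)\}$.*

*Proof.* Fix $\delta\in(0,1)$ and let $\alpha_\pm=(1\pm\delta)\alpha R^{1-b}$. The growth condition gives $\log(1/\alpha_\pm)\sim\log(1/\alpha)$, so $t_*(\alpha_\pm,n)\sim g(\alpha)/(1\pm\delta)$. Eventually $t_\alpha$ lies between these two cutoffs. Apply Theorems 2 and 3 and let $\delta\to0$. The last assertion follows because $\mathcal S_n$ is nondecreasing in $n$, zero weights being allowed. ∎

Thus the first-order worst-case inflation is $R$ for the harmonic mean, Cauchy and truncated Cauchy tests. It is $R^k$ for the log-gamma test.

**Corollary 2.** *Let $g$ satisfy (C1) and be bounded below. There is a finite $c$ such that*
$$\mathcal S_n\{g(\alpha)\}\le c\alpha\quad\text{for all }n\ge1\text{ and }0<\alpha<1$$
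*if and only if $b>1$. In that case $\sup_n\mathcal S_n\{g(\alpha)\}/\alpha\to1$ as $\alpha\to0$.*

*Proof.* For $b>1$, the limit follows from Theorems 2 and 3. The ratio is then at most $2$ below some $\alpha_0$, and at most $1/\alpha_0$ otherwise. For $b\le1$, we have $\int_0^1g=\infty$. Independent normal scores, which are limits of either model, make the equally weighted $T$ diverge as $n\to\infty$. Hence $\sup_n\mathcal S_n(t)=1$ for every $t$. ∎

**Remark (the uniform guarantee).** Fang et al. formulate their guarantee with the cutoff computed under independence. For the Cauchy test that cutoff is $g(\alpha)$, so their illustrative constant $c=1.5$ corresponds asymptotically to $n\le\alpha^{-1/2}$. Their application has 78,895 regions. At level $0.05/78{,}895$ with $n=1000$, we get $R=1.48$, compared with $\log n=6.9$. Corollary 2 removes $n$ altogether, but its cutoff is that of a single $p$-value, not the independence cutoff.

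**Remark (normalization).** Symmetry and normal margins of the scores alone would not suffice. Given uniform $p_i$ with any joint law and one independent sign $\varepsilon$, the scores $\varepsilon\bar\Phi^{-1}(p_i/2)$ have both properties. Self-normalization in (S1) is what excludes this example.

**Remark (power).** For fixed $\alpha$ and large $n$, the equally weighted test based on (1) rejects whenever $\min_ip_i\le\alpha/(n\log^3n)$. It is therefore consistent whenever $\min_ip_i\le n^{-1-\eta}$ with probability tending to one, for some $\eta>0$.

## 4. Discussion

In the two designs studied here, the small-level robustness of heavy-tailed combination does not rest on normality. The worst case over all admissible distributions agrees to first order with that for normal data. A logarithmic modification of the harmonic mean has an asymptotically valid cutoff that involves neither $n$ nor $N$.

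There are three limitations. First, the error terms in the proof decay slowly, so the value $1.48$ above is a first-order approximation and not a certified bound. Second, the sharp cutoff for $b=1$ is not determined. Third, the results concern nominal normal $p$-values. Strongly unbalanced designs call for exact or saddlepoint $p$-values, which we do not treat.

## Appendix A. Technical arguments: proofs of the theorems

### A.1 Proof of Theorem 1

By Proposition 1 we may fix the vectors $u_i$. In this subsection $L=\log t$, $\delta\in(0,1)$ is fixed, and $C$ denotes absolute constants. All asymptotic terms refer to $t\to\infty$ and depend only on $t$, $M$ and $\delta$.

The symbols $E$ and $P$ refer to the uniform law on $\Omega$, and $E_m$ and $P_m$ to the uniform law on $\Omega_m$. Write $S=\sum_k\varepsilon_k$, and let $\varepsilon^k$ be $\varepsilon$ with its $k$th sign reversed. Define
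$$D_kf(\varepsilon)=\frac{f(\varepsilon)-f(\varepsilon^k)}2,\qquad|\nabla f|^2=\sum_k(D_kf)^2,\qquad\mathcal E(f_1,f_2)=\sum_kE(D_kf_1\,D_kf_2).$$
Averaging over the $k$th sign gives
$$\begin{aligned}E(f_1D_kf_2)&=E(D_kf_1\,D_kf_2),\\ E\{D_k(f_1f_2)D_kf_3\}&=E(f_1D_kf_2\,D_kf_3)+E(f_2D_kf_1\,D_kf_3).\end{aligned}\tag{2}$$

We need four lemmas. The first is Bobkov's inequality.

**Lemma 1** (Bobkov, 1997). *Let $I=\phi\circ\Phi^{-1}$. For every $f:\Omega\to[0,1]$,*
$$I(Ef)\le E\{I(f)^2+|\nabla f|^2\}^{1/2}.$$

The second adapts the truncation and isoperimetry method for elliptic equations (Talenti, 1976). Its fourth-power condition is what preserves the Gaussian constant on the cube.

**Lemma 2.** *Let $G:\Omega\to(0,\infty)$ satisfy $EG\le2M$. Let $F\ge1$ and $1\le\beta\le L^{1/10}$, and suppose that*

*(a) $\sum_k\{G(\varepsilon^k)/G(\varepsilon)-1\}^4\le\beta^4$ for every $\varepsilon$;*

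*(b) $\mathcal E(\chi,G)\le F+\beta^2E(G|\nabla\chi|)$ for every $\chi:\Omega\to[0,1]$.*

*Then $P\{G>(1+\delta)t\}\le\{1+o(1)\}F/(2tL)$.*

*Proof.* Put
$$\chi=\min(G/t,1),\quad A=\{G>(1+\delta)t\},\quad a=P(A),\quad v=E\chi^2,\quad J=\mathcal E(\chi,\chi).$$
Then $a\le v\le E\chi\le2M/t$. We may assume $v\ge1/(2tL)$, since otherwise the claim holds.

The function $x\mapsto\min(x/t,1)$ is concave, nondecreasing and zero at zero. Hence
$$2|D_k\chi(\varepsilon)|\le\chi(\varepsilon)\,|G(\varepsilon^k)/G(\varepsilon)-1|,$$
and (a) gives $\sum_k(D_k\chi)^4\le\beta^4\chi^4/16$. On $A$, a nonzero $D_k\chi$ requires $|G(\varepsilon^k)/G(\varepsilon)-1|\ge\delta/2$. Therefore (a) also gives $|\nabla\chi|\le\beta^2/\delta$ on $A$.

Now use $D_k(\chi^2)=2\chi D_k\chi-2(D_k\chi)^2$, and apply the Cauchy–Schwarz inequality on $A^c$. This yields
$$E|\nabla(\chi^2)|\le2\sqrt{(v-a)J}+3\beta^2v/\delta.\tag{3}$$

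Next, $I(x)\le Cx\sqrt{\log(e/x)}$ on $(0,1]$. Jensen's inequality under the probability measure $\chi^2dP/v$ gives
$$EI(\chi^2)\le Cv\sqrt{1+2\log(E\chi/v)}=o(v\sqrt L).$$
On the other hand, Mills' inequality and $v\le2M/t$ give
$$I(v)\ge v\bar\Phi^{-1}(v)\ge\{1-o(1)\}v\sqrt{2L}.$$
Lemma 1 implies $I(v)\le EI(\chi^2)+E|\nabla(\chi^2)|$. Combining these bounds with (3) and squaring, we obtain
$$\{1-o(1)\}\,2Lv^2\le4(v-a)J.$$
Since $4a(v-a)\le v^2$, it follows that
$$a\le\{1+o(1)\}\frac J{2L},\qquad v\le\frac{3J}L.\tag{4}$$

It remains to bound $J$. Wherever $\nabla\chi\ne0$, the function $G$ is below $t$ at that point or at a neighbor. By (a), $G\le2\beta t\chi$ there. Also $D_k\chi\,D_kG\ge t(D_k\chi)^2$. Thus (b) and (4) give
$$tJ\le F+2\beta^3t\sqrt{vJ}\le F+4\beta^3L^{-1/2}\,tJ.$$
Hence $J\le\{1+o(1)\}F/t$, and (4) completes the proof. ∎

For $\|u\|_2\le1$ and $y=\lambda u$, define
$$f_y(\varepsilon)=\prod_k(1+\varepsilon_k\tanh y_k),\qquad s=e^{-\lambda^2/2}\prod_k\cosh y_k,\qquad K(y)=\sum_k\Big(\frac{y_k^2}2-\log\cosh y_k\Big).$$
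Then $e^{\lambda\langle u,\varepsilon\rangle-\lambda^2/2}=sf_y(\varepsilon)$, and $f_y$ is the density of a product law $Q_y$ on $\Omega$. We have $s\le e^{-K(y)}\le1$. Since $|\tanh x|\le|x|$, the factor $s$ is nonincreasing in $\lambda$, and $K(\lambda u)$ is nondecreasing.

**Lemma 3.** *We have $E(sf_y)\le e^{-K(y)}$. If $|m|\le\sqrt N$ and $\Omega_m\neq\emptyset$, then $E_m(sf_y)\le Ce^{-K(y)/2}$.*

*Proof.* The first bound is immediate. Stirling's formula gives
$$E_mf_y=Q_y(S=m)/P(S=m)\le C\sqrt N\,Q_y(S=m).$$
If at least half the coordinates satisfy $|y_k|\le1$, the variance of $S$ under $Q_y$ is at least $N/C$. The Berry–Esseen theorem then gives $Q_y(S=m)\le C/\sqrt N$. Otherwise $K(y)\ge N/C$, so $\sqrt Ne^{-K(y)/2}\le C$. ∎

Call $y$ *regular* if $K(y)\le6\log L$. Put
$$d_k=e^{2|y_k|}-1,\qquad c_k=2y_k/\sinh(2y_k),$$
with $c_k=1$ when $y_k=0$.

**Lemma 4.** *There is $B=\exp(C\sqrt{\log L})$ such that every regular $y$ satisfies $\|y\|_4\le\|d\|_4\le B$. For such $y$ and any function $\chi$,*
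$$\Big|\frac{f_y(\varepsilon^k)}{f_y(\varepsilon)}-1\Big|\le d_k,\qquad\Big|\sum_k(1-c_k)D_k\chi\,D_kf_y\Big|\le B^2f_y|\nabla\chi|,\tag{5}$$
$$c_kD_kf_y=y_k(\varepsilon_k-\tanh y_k)f_y,\qquad\lambda\,\partial_\lambda f_{\lambda u}=\sum_kc_kD_kf_y.\tag{6}$$

*Proof.* We have $x^2/2-\log\cosh x\ge\min(x^2,x^4)/C$. Hence a regular $y$ satisfies $\|y\|_\infty^2\le C\log L$ and $\|y\|_4^4\le C(\log L)^2$. The norm bounds follow from $|y_k|\le d_k\le2|y_k|e^{2|y_k|}$.

The ratio in (5) equals $e^{-2y_k\varepsilon_k}$, which gives the first inequality. Moreover $0\le1-c_k\le\min(1,y_k^2)\le d_k$, so $|(1-c_k)D_kf_y|\le d_k^2f_y$. The Cauchy–Schwarz inequality gives the second.

Finally, $D_kf_y=\varepsilon_k\tanh(y_k)f_y/(1+\varepsilon_k\tanh y_k)$ and $c_k\tanh y_k=y_k(1-\tanh^2y_k)$. These give the first identity in (6). Differentiating $\log f_{\lambda u}$ gives the second. ∎

Note that $B\to\infty$, while every fixed power of $B$ is $L^{o(1)}$.

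Let $\nu$ be the measure $w_i\rho(\lambda)\,d\lambda/\lambda$ on pairs $(i,\lambda)$; its mass is at most $M$. With $y=\lambda u_i$, set
$$U=\sum_iw_iH_\rho(\langle u_i,\varepsilon\rangle)=\int sf_y\,d\nu,\qquad G=\int_{y\text{ regular}}sf_y\,d\nu.$$
By Lemma 3, $U-G$ has mean $O(L^{-3})$ in either model. It therefore exceeds $\delta t$ with probability $o\{1/(tL)\}$. We may assume that $G$ is not identically zero, in which case it is positive everywhere.

We record one more inequality. Fix $i$, and let $\mu$ be continuously differentiable with $0\le\mu\le\mu_*$ on the regular range of $\lambda$. For an interval $[\lambda_1,\lambda_2]$ in that range, integration by parts gives
$$\int_{\lambda_1}^{\lambda_2}s\mu'\,d\lambda\le\mu_*s(\lambda_2)+\mu_*\{s(\lambda_1)-s(\lambda_2)\}\le\mu_*.$$
The regular range is an interval, and $\rho=\int_0^1\mathbf 1\{\rho>r\}\,dr$ is a mixture of indicators of intervals. Consequently
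$$\int_{\text{regular}}s\,\lambda\mu'(\lambda)\,\rho(\lambda)\frac{d\lambda}\lambda\le\mu_*.\tag{7}$$
In our applications $\lambda\mu'$ is bounded on the regular range by (6), which justifies Fubini's theorem.

**Proof of Theorem 1 under (S1).** By (5) and Minkowski's inequality, $G$ satisfies (a) with $\beta=B$. Given $\chi:\Omega\to[0,1]$, put $\mu(\lambda)=E(\chi f_{\lambda u_i})\in[0,1]$. Equations (2), (5) and (6) give
$$\mathcal E(\chi,f_y)\le\lambda\mu'(\lambda)+B^2E(f_y|\nabla\chi|).$$
Integrate against $s\,d\nu$ over the regular pairs and use (7). This proves (b) with $F=1$. Lemma 2 and the bound on $U-G$ now yield
$$P\{U>(1+2\delta)t\}\le\{1+o(1)\}/(2tL).$$
Rescale $t$ and let $\delta\to0$. ∎

**Proof of Theorem 1 under (S2).** We localize the preceding argument to a narrow band of values of $S$, and then couple that band to $\Omega_m$.

Here $\sum_ky_k=0$. For regular $y$, Hölder's inequality gives
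$$\|y\|_1\le BN^{3/4},\qquad\|y\|_2^2\le B^2N^{1/2},\qquad\|y\|_3^3\le B^3N^{1/4}.\tag{8}$$
If $N\le L$, then $G\le M\exp(BL^{3/4})<t$ for large $t$, and the bound on $U-G$ suffices. Assume $N>L$. Then $B^jN^{-1/4}=o(1)$ for every fixed $j$.

*Step 1: localization.* Define
$$h=B^{-3},\qquad\theta=B^4,\qquad\psi(z)=\frac1{\cosh\{\theta(|z|-h)_+\}},$$
$$W=\psi\Big(\frac{S-m}{\sqrt N}\Big),\qquad q=2h\,\phi\Big(\frac m{\sqrt N}\Big).$$
The function $\psi$ equals one on $[-h,h]$, has total variation two, and has integral $2h+\pi/\theta$. Moreover $\log\psi$ is $\theta$-Lipschitz and $\psi'$ is $\theta^2$-Lipschitz. Since $|m|\le\sqrt N$, the number $q$ is of order $B^{-3}$.

Let $y$ be regular. Under $Q_y$, the mean of $S$ is $\sum_k(\tanh y_k-y_k)$ and its variance is $N-\sum_k\tanh^2y_k$. By (8) and the Berry–Esseen theorem, $S/\sqrt N$ is within Kolmogorov distance $CB^3N^{-1/4}=o(q)$ of the standard normal law. This also holds for $y=0$. Hence, uniformly over regular $y$,
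$$E(Wf_y)\sim q,\qquad P(|S-m|\le h\sqrt N)\sim q.\tag{9}$$

*Step 2: Lemma 2 applies to $\widetilde G=GW/q$.* By (9), $E\widetilde G\le2M$. The Lipschitz bound on $\log\psi$ gives
$$|W(\varepsilon^k)/W(\varepsilon)-1|\le3\theta/\sqrt N.$$
These increments have $\ell_4$ norm $o(1)$, so $\widetilde G$ satisfies (a) with $\beta=2B^2$. They also give $|\nabla W|\le2\theta W$.

For $\chi:\Omega\to[0,1]$, put $\mu(\lambda)=E(\chi Wf_{\lambda u_i})$. By (2) and (6),
$$\begin{aligned}\mathcal E(\chi,Wf_y)&=\sum_kE(WD_k\chi\,D_kf_y)+\sum_kE(f_yD_k\chi\,D_kW),\\ \lambda\mu'(\lambda)&=\sum_kc_kE(WD_k\chi\,D_kf_y)+\Gamma,\end{aligned}$$
where
$$\Gamma=E_{Q_y}\Big\{\chi\sum_kD_kW\;y_k(\varepsilon_k-\tanh y_k)\Big\}.$$
By Taylor's formula, $D_kW$ differs from $\varepsilon_kN^{-1/2}\psi'\{(S-m)/\sqrt N\}$ by at most $\theta^2/N$. Using $\sum_ky_k=0$, independence under $Q_y$, and (8), we get
$$\begin{aligned}|\Gamma|&\le\frac\theta{\sqrt N}E_{Q_y}\Big|\sum_k\varepsilon_ky_k\tanh y_k\Big|+\frac{2\theta^2\|y\|_1}N\\&\le\frac{\theta(\|y\|_3^3+\|y\|_4^2)}{\sqrt N}+\frac{2\theta^2\|y\|_1}N\le CB^9N^{-1/4}=o(q).\end{aligned}$$
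Together with (5), this shows
$$\mathcal E(\chi,Wf_y)\le\lambda\mu'(\lambda)+o(q)+(B^2+2\theta)E(Wf_y|\nabla\chi|).$$
Integrate against $s\,d\nu/q$ over the regular pairs. By (9), inequality (7) applies with $\mu_*=\{1+o(1)\}q$. Thus $\widetilde G$ satisfies (b) with $F=1+o(1)$ and $\beta=2B^2$. Since $\log(t/q)\sim L$, Lemma 2 at level $t/q$ gives
$$P\{GW>(1+\delta)t\}\le\{1+o(1)\}\frac q{2tL}.\tag{10}$$

*Step 3: return to $\Omega_m$.* For $\sigma\in\Omega_m$, let $G_0(\sigma)$ be the part of the integral defining $G(\sigma)$ on which $\langle y,\sigma\rangle\le3B^2\sqrt N$. We have $sf_y\le e^{\langle y,\varepsilon\rangle}$ and $Ee^{2\langle y,\varepsilon\rangle}\le e^{2\|y\|_2^2}$. With (8) and $P(S=m)\ge1/(C\sqrt N)$, these imply
$$E_m(G-G_0)\le CM\sqrt N\,e^{-B^2\sqrt N}=O(L^{-3}).\tag{11}$$

Let $m'$ be a possible value of $S$ with $|m'-m|\le h\sqrt N$. Draw $\sigma$ uniformly from $\Omega_m$. Reverse $j=|m'-m|/2$ uniformly chosen coordinates of the appropriate sign. By permutation symmetry, the resulting $\sigma'$ is uniform on $\Omega_{m'}$.

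The coordinates are sampled without replacement from a group of size $N'\ge N/4$. Put $\Delta=\langle y,\sigma'-\sigma\rangle$. For each $y$ contributing to $G_0(\sigma)$, the identity $\sum_ky_k=0$ and (8) give
$$E(\Delta\mid\sigma)=-\frac{j\langle y,\sigma\rangle}{N'}\ge-\frac6B,\qquad\operatorname{Var}(\Delta\mid\sigma)\le\frac{4j\|y\|_2^2}{N'}\le\frac8B.$$
Hence $E\{(-\Delta)_+\mid\sigma\}=o(1)$. Since $f_y(\sigma')=e^\Delta f_y(\sigma)$, integration shows that
$$G(\sigma')\ge(1-\xi)G_0(\sigma),$$
where $\xi\ge0$ and $E(\xi\mid\sigma)=o(1)$. By Markov's inequality,
$$P_{m'}\{G>(1+\delta)t\}\ge\{1-o(1)\}P_m\{G_0>(1+2\delta)t\},$$
uniformly in $m'$.

On these slices $W=1$. Multiply by $P(S=m')$, sum over $m'$, and use (9) and (10). We obtain
$$P_m\{G_0>(1+2\delta)t\}\le\{1+o(1)\}/(2tL).$$
By Lemma 3 and (11), $E_m(U-G_0)=O(L^{-3})$. The same bound therefore holds for $P_m\{U>(1+3\delta)t\}$. Rescale $t$ and let $\delta\to0$. ∎

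### A.2 Proof of Theorem 2

From now on $L=\log(1/\alpha)$, and asymptotic terms are uniform in $n$ as $\alpha\to0$. Rescale $g$ so that $c_g=1$. By (C1) and Mills' ratio,
$$g\{2\bar\Phi(x)\}\sim\frac{x\,(x^2/2)^{-b}}{2\phi(x)}\qquad(x\to\infty).\tag{12}$$

Put $x_0=\sqrt{2L}-1$, $x_1=\sqrt{2RL}+1$ and $\omega=L^{1/4}$. By (12) and monotonicity, the scores with $|X_i|<x_0$ contribute at most $o\{g(\alpha)\}$ to $T$. Lemma 3 with $\lambda=x_1$, together with $RL=\log(n/\alpha)$, gives
$$P\Big(\max_i|X_i|>x_1\Big)\le Cne^{-x_1^2/2}=o(\alpha).$$

Choose the profile as follows:
$$\begin{array}{lll}b<1:&\lambda_*=x_1+\omega,&\rho(\lambda)=(\lambda/\lambda_*)^{2-2b}\,\mathbf 1\{\lambda\le\lambda_*\};\\[2pt] b>1:&\lambda_*=x_0-\omega,&\rho(\lambda)=(\lambda/\lambda_*)^{2-2b}\,\mathbf 1\{\lambda\ge\lambda_*\}.\end{array}$$
In either case $\rho$ is an $M$-profile with $M=1/(2|1-b|)$, and
$$(\lambda_*^2/2)^{1-b}\sim R^{(1-b)_+}L^{1-b}\sim\alpha Lt_*.$$

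For $x\in[x_0,x_1]$, restrict the integral defining $H_\rho(x)$ to $|\lambda-x|\le\omega$. Since $e^{\lambda x-\lambda^2/2}=\phi(\lambda-x)/\phi(x)$, we get
$$H_\rho(x)\ge\{1-o(1)\}\lambda_*^{2b-2}x^{1-2b}/\phi(x).$$
Comparison with (12) gives $g\{2\bar\Phi(x)\}\le\{1+o(1)\}\alpha Lt_*H_\rho(x)$, uniformly on this interval. Thus, outside an event of probability $o(\alpha)$, the inequality $T>t_*$ implies
$$\sum_i\frac{w_i}2\{H_\rho(X_i)+H_\rho(-X_i)\}>\frac{1-o(1)}{2\alpha L}.$$
The $2n$ scores $(X,-X)$ arise from the observations $(V_k,-V_k)$, which satisfy the same sampling condition. The logarithm of the right side is asymptotic to $L$. Theorem 1 therefore bounds the probability by $\{1+o(1)\}\alpha$. ∎

### A.3 Proof of Theorem 3

We use the one-factor model, whose effect on these tests was studied by Goeman, Rosenblatt and Nichols (2019) and Ota (2026).

With independent $N(0,\Sigma)$ observations and a correlation matrix $\Sigma$, the scores in either model converge in law to $N(0,\Sigma)$ as $N\to\infty$. The statistic $T$ is continuous almost everywhere under this limit. By the portmanteau theorem, it suffices to prove the bound for normal scores.

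Take equal weights, fix $\delta\in(0,1)$, and put
$$\alpha'=(1-\delta)^2(1+\delta)^{-(1-b)_+}\alpha.$$
If $b>1$ or $R\le1+\delta$, take all scores equal. For small $\alpha$ we have $g(\alpha')>t_*$, so the rejection probability is at least $\alpha'$.

Otherwise put $r=\{(1+\delta)/R\}^{1/2}<1$ and $\bar r=\sqrt{1-r^2}$. Let $X_i=rZ+\bar rZ_i$, with independent standard normal $Z,Z_1,\dots,Z_n$. Define $z'$ by $2\bar\Phi(z')=\alpha'$, and condition on $Z=z\in[z',z'+1]$. The scores are then independent, with density
$$\frac{\phi(x)}{\phi(z)}\cdot\frac1{\bar r}\,\phi\Big(\frac{z-rx}{\bar r}\Big).$$

Let $Y_i=g(p_i)\mathbf 1\{|rX_i-z|\le L^{1/4}\}$, which is nonnegative for small $\alpha$. On this window $X_i\sim z/r$. Integrating (12) against the conditional density gives
$$E(Y_i\mid Z=z)\sim r^{-2(1-b)}g\{2\bar\Phi(z)\}\ge\{1-o(1)\}(1-\delta)^{-2}t_*.$$
Moreover,
$$\log\sup Y_i\le\{1+o(1)\}\frac{RL}{1+\delta},\qquad\log\{nE(Y_i\mid Z=z)\}\ge\{1-o(1)\}RL.$$
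The squared coefficient of variation of $n^{-1}\sum_iY_i$ is at most $\sup Y_i/\{nE(Y_i\mid Z=z)\}=o(1)$. By Chebyshev's inequality, this average exceeds $t_*/(1-\delta)$ with conditional probability $1-o(1)$.

It remains to control the negative terms of $T$. If $g$ is bounded below, they contribute $O(1)=o(t_*)$.

For the Cauchy transformation, the negative part of $g(p_i)$ is at most $C|X_i|^{-1}\mathbf 1\{|X_i|\le1\}$. The conditional density of $X_i$ is bounded by $C$ on $[-1,1]$. Indeed, $\bar r\ge\sqrt3/2$ when $r\le1/2$, and the mean $rz$ exceeds $2$ when $r>1/2$ and $\alpha$ is small. Hence, with conditional probability $1-O(1/L)$, no $|X_i|$ is below $1/(nL)$. Each negative part, restricted to $|X_i|\ge1/(nL)$, has mean at most $C\log(nL)\le CRL$. By Markov's inequality, their average is at most $RL^2=o(t_*)$ with conditional probability $1-o(1)$.

The same argument applies to negative $Z$. Therefore
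$$P(T>t_*)\ge\{1-o(1)\}P(z'\le|Z|\le z'+1)=\{1-o(1)\}\alpha',$$
uniformly in $n$. Letting $\delta\to0$ completes the proof. ∎
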